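# How Concave Can Convex Optimization Curves Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barzilai, Shamir and Zamani proved that gradient descent on a convex $L$-smooth function has a convex optimization curve for step sizes $\eta\le 1.75/L$. We determine what becomes of this law for steepest descent in an arbitrary norm. Convexity survives at some positive step size exactly when the squared norm is strongly convex. This excludes sign descent, spectral descent and greedy coordinate descent. For these three methods and every $\eta<2/L$, we characterize *all* limiting shapes of the curve by one explicit inequality. At $\eta=1/L$, an entire run can follow the strictly concave shape $(1-s)^{1/3}$. We also find the worst-case rate of the last gradient norm: up to logarithmic factors it is $n^{-2/(2+\eta L)}$, polynomially slower than the Euclidean rate $1/n$ at every constant step size. Decaying the step size linearly restores the rate $1/n$ in every norm.

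## 1 Introduction

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Starting from $x_0$, *steepest descent* on $f$ with step size $\eta$ is the iteration
$$x_{k+1}=x_k-\eta v_k,\qquad v_k\in J(\nabla f(x_k)),\qquad J(g)=\{v:\ \|v\|=\|g\|_*,\ \langle g,v\rangle=\|g\|_*^2\}. \tag{1}$$
Its *optimization curve* joins the points $(k,f(x_k))$ by line segments. The Euclidean norm gives gradient descent. Three other choices are widely used:

- The $\ell_\infty$ norm gives *sign descent*, with $v=\|g\|_1\operatorname{sign}(g)$ (Balles et al., 2020).
- The operator norm on matrices gives *spectral descent*, with $v=\operatorname{tr}(\Sigma)\,UV^\top$ for $g=U\Sigma V^\top$ (Carlson et al., 2015). This is the direction underlying the Muon optimizer; see also Bernstein & Newhouse (2024).
- The $\ell_1$ norm gives *greedy coordinate descent*, or the Gauss–Southwell rule (Nutini et al., 2015).

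We assume that $f$ is convex and $L$-smooth in the chosen norm, that is, $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$. After rescaling we take $L=1$, so from now on $\eta$ stands for $\eta L$.

Barzilai et al. (2025) asked when the optimization curve is convex, so that slow progress is never followed by fast progress. For gradient descent they showed that this is guaranteed for $\eta\le1.75$ and not for $1.75<\eta<2$. They also showed that the gradient norm never increases for $\eta\le2$. They left other methods open. A small example shows that the choice of norm matters.

**Example 1.** Run sign descent with any $\eta\in(0,2)$ on $f(s,t)=s+t^2/2$, starting with $t_0=\eta/4$. A step from a point with $t\ne0$ lowers $f$ by $\eta(1-\eta/2)(1+|t|)^2$. Since $|t_1|=3\eta/4+\eta^2/4>|t_0|$, the second step gains more than the first, and the gradient norm increases.

One might expect such violations to be a local effect that averages out over a long run. After all, the continuous-time curve is convex in every norm (Section 4). We show that the violations can instead accumulate, and we determine exactly how far. In every norm, for $0\le k<n$,
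$$f(x_k)-f(x_n)\ \le\ \left(1+\Big(1-\frac{\eta^2}{4}\Big)\frac{k}{n-k+\eta(1-\eta/2)}\right)^{-\frac{2-\eta}{2+\eta}}\big(f(x_0)-f(x_n)\big). \tag{2}$$
Setting $\eta=0$ in (2) gives the inequality that defines a convex curve. For every $\eta\in(0,2)$, each of the three methods above attains (2) in the limit of long runs, including its constants. This follows from our main result, Theorem 3, which describes every shape that a long run can have. At the textbook step size $\eta=1$, one such shape is $(1-k/n)^{1/3}$. It is concave throughout, and half of its progress comes in the last eighth of the run.

The same mechanism settles the behavior of the gradient norm. The classical analysis (e.g., Kelner et al., 2014) bounds the function gap by $O(1/n)$. This implies $O(1/n)$ for the smallest gradient norm, but only $O(n^{-1/2})$ for the last one. For gradient descent, monotonicity closes this gap. For the three methods above, we prove that the correct exponent is $2/(2+\eta)$, which equals $2/3$ at $\eta=1$. We also prove that a linearly decaying step size removes the loss. Thus annealing can improve the rate polynomially even when the objective is smooth and the gradients are exact.

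Besides Barzilai et al. (2025), the closest works on the shape of the curve are Euclidean. Le Duc Hieu (2025) considers inexact gradients, and Siegel & Wojtowytsch (2023) study which decay rates gradient flow can exhibit. Pelleriti et al. (2026) study optimal methods for small gradients in non-Euclidean spaces, whereas we analyze (1) itself.

Several of our ideas have precedents in the last-iterate theory of subgradient and stochastic methods. These include comparing iterates with one another (Shamir & Zhang, 2013), building hard instances from a maximum that keeps activating new coordinates (Harvey et al., 2019), and linear decay (Zamani & Glineur, 2023; Defazio et al., 2023). Exponents that depend on the step size appear in upper bounds for SGD (Attia et al., 2025). We know of no earlier description of the possible curves of (1), or of its last-iterate exponent.

## 2 Preliminaries

Unless stated otherwise, $\eta\in(0,2)$ is fixed, and
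$$c=1-\frac\eta2,\qquad \alpha=\frac{\eta}{2+\eta},\qquad \beta=\frac{2-\eta}{2+\eta}=\frac{c}{2-c}=1-2\alpha .$$
Constants denoted by $C$, or implicit in $O(\cdot)$ and $\asymp$, depend only on $\eta$.

A *run* is a sequence satisfying (1) for a convex $1$-smooth $f$. It is *tie-free* if $J(\nabla f(x_k))$ is a single point for every $k$. We write
$$\gamma_k=\|\nabla f(x_k)\|_*,\qquad \Delta_k=f(x_k)-f(x_{k+1}).$$
The curve is convex exactly when $\Delta_k$ is non-increasing. In any norm, a convex $1$-smooth function satisfies
$$\tfrac12\|\nabla f(y)-\nabla f(x)\|_*^2\ \le\ f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ \le\ \tfrac12\|y-x\|^2 . \tag{3}$$
For convex differentiable $f$, the second inequality is equivalent to $1$-smoothness (Nesterov, 2018, Theorem 2.1.5).

The next inequality is elementary, but it will turn out to be the only constraint on long runs.

**Lemma 1.** *Every run satisfies $c\eta\gamma_k^2\le\Delta_k\le\eta\gamma_k^2$. Moreover, for $k<m$,*
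$$c\sum_{i=k}^{m-1}\Delta_i\ \le\ \sqrt{\Delta_k}\,\sum_{i=k}^{m-1}\sqrt{\Delta_i}. \tag{4}$$

*Proof.* The first claim follows from (3). By convexity,
$$f(x_k)-f(x_m)\le\gamma_k\|x_k-x_m\|\le\eta\gamma_k\sum_{i=k}^{m-1}\gamma_i .$$
Now use $\gamma_i\le\sqrt{\Delta_i/(c\eta)}$. ∎

**Definition 1.** The *normalized curve* of a run $x_0,\dots,x_n$ with $f(x_n)<f(x_0)$ is the piecewise linear function on $[0,1]$ whose value at $k/n$ is
$$\frac{f(x_k)-f(x_n)}{f(x_0)-f(x_n)}.$$
A *limit shape* is a uniform limit of normalized curves of runs whose lengths tend to infinity. The step size is fixed along the sequence, while the objective and the dimension may vary.

As usual for steepest descent, rates are stated in terms of
$$R=\sup\{\operatorname{dist}(x,\arg\min f):\ f(x)\le f(x_0)\},$$
with $R=\infty$ if there is no minimizer. We will use the following standard estimate.

**Lemma 2.** *Allow step sizes $\eta_k\in(0,2)$, and put $a_k=\eta_k(1-\eta_k/2)$. For $0<m<n$,*
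$$\min_{k<n}\gamma_k^2\ \le\ \frac{R^2}{\big(\sum_{k<m}a_k\big)\big(\sum_{m\le k<n}a_k\big)} .$$

*Proof.* Let $E_k=f(x_k)-\min f$, which we may assume positive for $k<n$. We have $E_k\le R\gamma_k$ and $\Delta_k\ge a_k\gamma_k^2$. So $1/E_{k+1}\ge1/E_k+a_k/R^2$ for $k<m$. Hence $\sum_{m\le k<n}a_k\gamma_k^2\le E_m\le R^2/\sum_{k<m}a_k$. ∎

## 3 Steepest Descent

We first identify the norms in which the Euclidean picture persists. Let $\sigma$ be the largest number such that
$$\|g+u\|_*^2\le\|g\|_*^2+2\langle u,v\rangle+\|u\|_*^2/\sigma\qquad\text{for all }g,u\text{ and }v\in J(g), \tag{5}$$
and let $\sigma=0$ if there is no such positive number. By conjugate duality, $\sigma$ is the strong convexity constant of $\frac12\|\cdot\|^2$ with respect to $\|\cdot\|$.

**Theorem 1.** *Fix a norm and $\eta\in(0,2)$.*

*(a) If $\eta\le3\sigma/2$, every run has a convex curve. If $\eta\le2\sigma$, every run has non-increasing gradient norms.*

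*(b) If $\eta>10\sigma$, each of these two properties fails for some run.*

*Proof.* Part (a) adapts the Euclidean argument for $\eta\le3/2$ reported by Bubeck et al. (2025). It suffices to compare steps $0$ and $1$. Put $u=\nabla f(x_0)-\nabla f(x_1)$ and $b=\langle u,v_0\rangle$. Adding two copies of the first inequality in (3) gives $\eta b\ge\|u\|_*^2$. By (5),
$$\gamma_1^2\le\gamma_0^2-2b+\|u\|_*^2/\sigma .$$
So $\gamma_1\le\gamma_0$ when $\eta\le2\sigma$. Inequality (3) also gives $\Delta_0\ge\eta(\gamma_0^2-b)+\frac12\|u\|_*^2$. Together with $\Delta_1\le\eta\gamma_1^2$, this yields
$$\Delta_0-\Delta_1\ \ge\ \eta b+\Big(\frac12-\frac\eta\sigma\Big)\|u\|_*^2\ \ge\ \Big(\frac32-\frac\eta\sigma\Big)\|u\|_*^2 .$$
Part (b) is proved in Appendix B. ∎

In dimension at least two, the $\ell_p$ norm has $\sigma=p-1$ for $1<p\le2$ (Ball et al., 1994), and $\sigma=0$ for all other $p$. The operator norm also has $\sigma=0$. The following substitute for convexity needs no assumption on the norm.

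**Theorem 2.** *Inequality (2) holds for every run, in every norm, and all $0\le k<n$.*

*Proof.* If $\Delta_j=0$ for some $j\le k$, the run is constant from $x_j$ on and the claim is trivial. Otherwise let $w_i=\sqrt{\Delta_i/c}$, and for $j\le k$ put
$$S_j=\sum_{i=j}^{n-1}w_i,\qquad Q_j=c\sum_{i=j}^{n-1}w_i^2=f(x_j)-f(x_n),\qquad T_j=\frac{S_j^2}{Q_j}.$$
Inequality (4) says that $Q_j\le w_jS_j$. Cauchy–Schwarz gives $T_k\le(n-k)/c$. Consider the potential
$$W_j=Q_j^{1/\beta}\left(1+\frac{(2-c)j}{T_j+\eta}\right).$$
Since $c(2-c)=1-\eta^2/4$, the inequality $W_0\ge W_k$ implies (2). We show that $W_j\ge W_{j+1}$ for $j<k$.

Write $T=T_{j+1}$, $u=w_jS_{j+1}/Q_{j+1}$ and $z=w_j^2/Q_{j+1}$. Then
$$u^2=zT,\qquad Q_j=(1+cz)Q_{j+1},\qquad T_j=\frac{T+2u+z}{1+cz}.$$
The inequality $Q_j\le w_jS_j$ becomes $2(1-u)\le\eta z$. Consequently
$$P:=z(T+\eta)=u^2+\eta z\ge u^2+2(1-u)\ge1,\qquad 2u(1-u)\le\eta z .$$
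Also $1+\eta\le(1+\eta/2)^2=(2-c)(\eta+c)$. Therefore
$$\begin{aligned}(1+cz)(T_j-T)&=2u+z-cu^2\ \le\ (2-c)u^2+(1+\eta)z\\&\le(2-c)(P+cz)\ \le\ (2-c)P(1+cz).\end{aligned}$$
Let $\rho=1+(2-c)z$. The last display gives $T_j+\eta\le\rho(T+\eta)$. The bound $P\ge1$ gives $\rho\ge1+(2-c)/(T+\eta)$. Bernoulli's inequality gives $(1+cz)^{1/\beta}\ge\rho$. Combining these three facts,
$$\frac{W_j}{Q_{j+1}^{1/\beta}}\ \ge\ \rho+\frac{(2-c)j\rho}{T_j+\eta}\ \ge\ 1+\frac{(2-c)(j+1)}{T+\eta}\ =\ \frac{W_{j+1}}{Q_{j+1}^{1/\beta}}.\qquad∎$$

For the converse, we need to make sign descent follow a prescribed sequence of gradient norms. The next lemma does this for any slowly varying sequence that satisfies a version of (4) with some slack. Its proof is the main construction of the paper, and is given in Appendix A. We write $\mathbf 1$ for the all-ones vector.

**Lemma 3.** *Let $0<\varepsilon\le\min\{\eta,c\}/100$, let $\lambda_1,\dots,\lambda_B>0$, and let $N_1,\dots,N_B$ be positive integers with sum $n$. Put $K_b=N_1+\dots+N_{b-1}$, and call the steps $K_b\le k<K_{b+1}$ phase $b$. Set $w_k=\lambda_b$ in phase $b$, and $w_n=\lambda_B$. Assume:*

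- *(A1) $|\lambda_{b-1}-\lambda_b|\le\varepsilon\lambda_b$ for $2\le b\le B$.*
- *(A2) $\sum_{i=K_{j+1}}^{m-1}w_i\big(\lambda_j-(c+10\varepsilon)w_i\big)\ge0$ for $1\le j<B$ and $K_{j+1}<m\le n$.*
- *(A3) $N_b\lambda_b^2\ge32(\varepsilon\eta)^{-2}\sum_j\lambda_j^2$ for all $b$.*

*Then there are a convex function $f$ on $\mathbb R^{3B}$, which is $(1-\varepsilon/4)$-smooth in $\ell_\infty$, and a tie-free run $x_0,\dots,x_n$ of sign descent on $f$, such that:*

1. *$|\gamma_k-w_k|\le2\varepsilon w_k$ for all $k\le n$.*
2. *$|\Delta_k-c\eta w_k^2|\le9\varepsilon\eta w_k^2$ for all but at most $\varepsilon N_b$ steps of each phase $b$.*
3. *$\|\nabla f\|_1\le2\max_b\lambda_b$ and $\langle\nabla f,\mathbf 1\rangle\ge\frac12\min_b\lambda_b$ everywhere.*
4. *The vectors $\operatorname{sign}\nabla f(x_k)$ take at most $2B+1$ values. These include $\mathbf 1$, and all have first entry $+1$.*

Such a run transfers to the other two methods, with the same function values and gradient norms.

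For spectral descent, use $X\mapsto f(X_{11},\dots,X_{3B,3B})$ and start at $\operatorname{diag}(x_0)$. Smoothness is preserved because diagonal entries are bounded by the operator norm. The gradients along the run are invertible diagonal matrices. So the run is tie-free, and its iterates are $\operatorname{diag}(x_k)$.

For greedy coordinate descent, let the columns of $A$ be the distinct sign vectors in item 4. Use $z\mapsto f(x_0+Az)$ and start at $0$. Smoothness is preserved because $\|Az\|_\infty\le\|z\|_1$. The vector $A^\top\nabla f(x_k)$ has a unique entry of largest modulus. It equals $\gamma_k$ and belongs to the column $\operatorname{sign}\nabla f(x_k)$. So this run is also tie-free, and $x_0+Az_k=x_k$.

We can now describe all limit shapes.

**Theorem 3.** *Let $F:[0,1]\to\mathbb R$ satisfy $F(0)=1$ and $F(1)=0$. The following are equivalent.*

*(i) $F$ is a limit shape of steepest descent, where the norm may vary along the sequence of runs.*

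*(ii) $F$ is non-increasing and absolutely continuous, and for almost every $s$ and every $t\in[s,1]$,*
$$\Big(1-\frac\eta2\Big)\big(F(s)-F(t)\big)\ \le\ \sqrt{-F'(s)}\int_s^t\sqrt{-F'(u)}\,du . \tag{6}$$

*(iii) $F$ is a limit shape of tie-free runs of sign descent.*

*In (iii), sign descent may be replaced by spectral descent or by greedy coordinate descent.*

*Proof.* Clearly (iii) implies (i).

*(i) implies (ii).* Let the normalized curves $F_n$ converge uniformly to $F$, where $n$ denotes the length of the run. The functions $\omega_n=\sqrt{-F_n'}$ have unit norm in $L^2[0,1]$. Along a subsequence they converge weakly to some $\omega\ge0$, and their primitives converge uniformly.

By (4), $\int_s^t\omega_n(u)(\omega_n(s)-c\,\omega_n(u))\,du\ge0$ when $s$ and $t$ are grid points, with $\omega_n$ taken right-continuous. By linear interpolation this holds for all $t\ge s$. Moving $s$ inside its grid cell lowers the integral by at most $\omega_n(s)^2/n$. So for all $s\le t$,
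$$c\big(F_n(s)-F_n(t)\big)\le\omega_n(s)\int_s^t\omega_n+\frac{\omega_n(s)^2}{n}.$$
Fix $t$, integrate against a bounded non-negative function of $s\in[0,t]$, and pass to the limit. This gives
$$c\big(F(s)-F(t)\big)\le\omega(s)\int_s^t\omega \tag{7}$$
for almost every $s\le t$. Using rational $t$ and continuity, (7) holds for almost every $s$ and all $t\ge s$.

Put $t=s+\delta$ in (7), divide by $\delta$, integrate over $s\in[s_1,s_2]\subset[0,1)$, and let $\delta\to0$. We obtain $0\le F(s_1)-F(s_2)\le c^{-1}\int_{s_1}^{s_2}\omega^2$. As $F$ is continuous, it is absolutely continuous on $[0,1]$. Weak lower semicontinuity gives $\int_{s_1}^{s_2}\omega^2\le F(s_1)-F(s_2)$. Hence $\omega\le\sqrt{-F'}$ almost everywhere, and (7) implies (6).

*(ii) implies (iii).* Extend $D=-F'$ by zero beyond $1$. Inequality (6) then holds on $[0,\infty)$. For $\delta>0$ define the continuous positive function
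$$D_\delta(s)=\delta+\frac1\delta\int_0^\delta D(s+r)\,dr,$$
and let $\omega=\sqrt{D_\delta}$. By Cauchy–Schwarz,
$$\omega(s)\omega(u)\ge\delta+\frac1\delta\int_0^\delta\sqrt{D(s+r)D(u+r)}\,dr .$$
Integrate over $u\in[s,t]$ and apply (6) at $(s+r,t+r)$. Since $\omega$ is bounded, there is a $c'>c$ such that, for all $s\le t$,
$$\omega(s)\int_s^t\omega\ \ge\ c\int_s^t\omega^2+(1-c)\delta(t-s)\ \ge\ c'\int_s^t\omega^2 . \tag{8}$$

Take $\varepsilon$ small enough for Lemma 3, and such that $c'(1+\varepsilon)^{-3}\ge c+10\varepsilon$. Choose $B$ so that $\omega$ varies by a factor of at most $1+\varepsilon$ on each interval $[(b-1)/B,b/B]$. Set $\lambda_b=\omega(b/B)$ and $N_b=N$. Then (A1) holds, (A2) follows from (8) with $s=j/B$ and $t=m/n$, and (A3) holds for all large $N$.

By items 1 and 2 of Lemma 3, and $0\le\Delta_k\le\eta\gamma_k^2$ on the exceptional steps,
$$\sum_{k<n}|\Delta_k-c\eta w_k^2|=O(\varepsilon)\sum_{k<n}w_k^2 .$$
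So the normalized curve is uniformly within $O(\varepsilon)$ of $s\mapsto\int_s^1D_\delta\big/\int_0^1D_\delta$. As $\delta\to0$, this function converges uniformly to $F$, because $D_\delta\to D$ in $L^1[0,1]$. A diagonal sequence proves (iii). The transfer described above handles the other two methods. ∎

In particular, Theorem 2 is asymptotically exact.

**Corollary 1.** *For each of the three methods, the strictly concave function $(1-s)^\beta$ is a limit shape. For every $s_0\in(0,1)$, the largest value of $F(s_0)$ over all limit shapes is*
$$\left(1+\Big(1-\frac{\eta^2}4\Big)\frac{s_0}{1-s_0}\right)^{-\beta}.$$

*Proof.* Suppose $F(s)$ is proportional to $\int_s^1\omega^2$, where $\omega$ is positive and non-decreasing. Then (6) reads $\int_s^t\omega(u)(\omega(s)-c\,\omega(u))\,du\ge0$. The integrand can change sign only from positive to negative, so it suffices to check $t=1$.

For $\omega(s)=(1-s)^{-\alpha}$ there is equality at $t=1$, since $(1-2\alpha)/(1-\alpha)=c$. This proves the first claim.

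In the second claim, the upper bound follows from Theorem 2. To attain it, let $Y(s)=1+c(2-c)(s_0-s)/(1-s_0)$. Take $\omega=cY^{-\alpha}$ on $[0,s_0)$ and $\omega=1$ on $[s_0,1]$. For $s\le s_0$,
$$\int_s^1\omega=(1-s_0)Y(s)^{1-\alpha},\qquad\int_s^1\omega^2=(1-s_0)Y(s)^\beta .$$
So (6) at $t=1$ is an equality for $s<s_0$, and it is immediate for $s\ge s_0$. Finally, $F(s_0)=Y(0)^{-\beta}$. ∎

The shape $(1-s)^\beta$ has infinite slope at its endpoint. The next theorem measures how large the last step can be at a finite horizon.

**Theorem 4.** *In every norm, every run satisfies, for $n\ge1$,*
$$\Delta_n\le Cn^{2\alpha}\Delta_0,\qquad \gamma_n\le Cn^{\alpha}\gamma_0,\qquad \gamma_n\le CR\,n^{-2/(2+\eta)} .$$
*All three bounds are tight up to logarithmic factors for sign descent, spectral descent and greedy coordinate descent. Specifically, for each of these methods and all large $n$, there is a tie-free run with $0<R<\infty$ and*
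$$\gamma_n\ \ge\ \frac1C\Big(\frac{n}{\log^4n}\Big)^{\alpha}\max\Big\{\gamma_0,\frac Rn\Big\}.$$
*The dimension, or the side length of the matrices, is $O(\log^2n)$.*

*Proof. Upper bounds.* Let $Q=f(x_0)-f(x_{n+1})$. By (4) and Cauchy–Schwarz, $cQ\le\sqrt{(n+1)\Delta_0Q}$. That is,
$$Q\le(n+1)\Delta_0/c^2 . \tag{9}$$
Theorem 2, applied to the indices $n<n+1$, gives $\Delta_n\le Cn^{-\beta}Q$. This proves the first bound, and Lemma 1 gives the second. Starting the run at an arbitrary earlier iterate gives $\gamma_n\le Cn^\alpha\min_{k<n}\gamma_k$. The minimum is $O(R/n)$, by Lemma 2 when $n\ge2$ and by $\gamma_0\le R$ when $n=1$. This proves the third bound, since $1-\alpha=2/(2+\eta)$.

*Lower bound.* Set
$$\varepsilon=\frac1{\log n},\quad \rho=1+\varepsilon,\quad c_1=c+11\varepsilon,\quad \mu=1+\frac{\varepsilon}{1-c_1\rho},\quad M=\frac{64}{\eta^2\varepsilon^3}.$$
For large $n$ we have $c_1\rho<1$ and $\mu>\rho$. We apply Lemma 3 with
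$$\lambda_b=\rho^{b-B},\qquad N_b=\lceil M(\mu\rho)^{B-b}\rceil .$$
Condition (A1) is immediate. Condition (A3) holds because $\sum_j\lambda_j^2\le2/\varepsilon$ and $N_b\lambda_b^2\ge M$.

The terms in (A2) can change sign only from positive to negative, so it suffices to check $m=n$. Rounding enlarges $N_b$ by a factor of at most $\rho$, and $\rho(c+10\varepsilon)\le c_1$. So the sum in (A2) is at least
$$M\mu^{B-j}\lambda_j\sum_{i=1}^{B-j}\mu^{-i}(1-c_1\rho^i).$$
By the choice of $\mu$, the corresponding infinite series equals $\frac1{\mu-1}-\frac{c_1\rho}{\mu-\rho}=0$. Its terms also pass from positive to negative, so its partial sums are non-negative. This proves (A2).

Take the largest $B$ with $\sum_bN_b\le n$. Then enlarge $N_1$ to make the sum exactly $n$, which preserves (A1)–(A3). Summing the geometric series shows that $(\mu\rho)^B\asymp n\varepsilon^4$, so $B=O(\log^2n)$. Moreover, $\log\rho/\log(\mu\rho)=\alpha+O(\varepsilon)$ and $n^\varepsilon=e$. Hence
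$$\frac1{\lambda_1}\asymp(n\varepsilon^4)^\alpha,\qquad\sum_{k<n}w_k=O\big(n\lambda_1+\varepsilon^{-4}\mu^B\big)=O(n\lambda_1).$$
The resulting run has $\gamma_0\le2\lambda_1$ and $\gamma_n\ge1/2$. It also satisfies $f(x_0)-f(x_n)\le\eta\gamma_0\sum_{k<n}\gamma_k=O(n\lambda_1^2)$.

It remains to supply a minimizer. Replace $f$ by $\chi\circ f$, where $\chi$ is the identity above the level $f(x_n)$, is constant below $f(x_n)-16/\varepsilon$, and has a continuous derivative that is linear in between. Then $\chi$ is convex and non-decreasing, and $\chi'$ is $(\varepsilon/16)$-Lipschitz. Since $\|\nabla f\|_1\le2$, the function $\chi\circ f$ is convex and $1$-smooth. Its values and gradients at $x_0,\dots,x_n$ are those of $f$.

By item 3 of Lemma 3, any $x$ with $f(x)\le f(x_0)$ reaches a minimizer by moving along $-\mathbf 1$ for a distance
$$\frac{2}{\lambda_1}\Big(f(x_0)-f(x_n)+\frac{16}\varepsilon\Big)=O(n\lambda_1).$$
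Here we used $1/\varepsilon\le M\le n\lambda_1^2$. So $R=O(n\lambda_1)$, which proves the claim for sign descent. Both transfers preserve this bound on $R$, since $\mathbf 1$ corresponds to the identity matrix in one and to a column of $A$ in the other. Finally, $\Delta_n/\Delta_0\ge c\gamma_n^2/\gamma_0^2$ by Lemma 1. ∎

Thus no constant step size gives the last iterate of these methods the rate $1/n$. A decaying step size does, in every norm.

**Theorem 5.** *In any norm, run steepest descent with step sizes $\eta_0,\dots,\eta_{n-1}\in(0,1]$. Then*
$$\gamma_n\ \le\ 2\exp\left(\sum_{k<n}\frac{\eta_k^2}{4+2\sum_{k<j<n}\eta_j}\right)\min_{k\le n}\gamma_k .$$
*In particular, $\eta_k=1-k/n$ gives $\gamma_n\le2e\min_{k\le n}\gamma_k=O(R/n)$, with an absolute constant.*

*Proof.* Assume $\gamma_n>0$. Put $c_k=1-\eta_k/2$ and
$$S_k=\gamma_n+\sum_{i=k}^{n-1}\eta_i\gamma_i,\qquad Q_k=\frac{\gamma_n^2}2+\sum_{i=k}^{n-1}c_i\eta_i\gamma_i^2,\qquad q_k=\frac{Q_k}{S_k}.$$
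Let $y$ be the result of one further step from $x_n$ with step size $1$. Then $Q_k\le f(x_k)-f(y)\le\gamma_kS_k$, so $q_k\le\gamma_k$. Also $q_n=\gamma_n/2$. For $k<n$,
$$(q_{k+1}-q_k)S_{k+1}=\eta_k\gamma_k(q_k-c_k\gamma_k)\le\tfrac12\eta_k^2q_k^2 .$$
The inequality holds because $c_k\ge1/2$, so that $\gamma\mapsto\gamma(q_k-c_k\gamma)$ is decreasing for $\gamma\ge q_k$.

Let $m_k=\min_{k\le j\le n}q_j$. If $m_k<m_{k+1}$, then $q_k=m_k$ and $S_{k+1}\ge m_k(2+\sum_{k<j<n}\eta_j)$. So in all cases
$$m_{k+1}\le m_k\left(1+\frac{\eta_k^2}{4+2\sum_{k<j<n}\eta_j}\right).$$
Multiply these inequalities, and use $m_n=\gamma_n/2$ and $m_0\le\min_k\gamma_k$. For the linear schedule, the term with $i=n-k$ equals $i^2/(n(4n+i^2-i))\le1/n$. Lemma 2 then gives the rate. ∎

## 4 Steepest Descent Flow

The concave shapes above are caused entirely by discretization. In continuous time every norm gives a convex curve. This is known from the theory of curves of maximal slope (Ambrosio et al., 2008, Section 2.4). We include the short proof because it is the case $c=1$ of Lemma 1.

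**Theorem 6.** *Let $f$ be convex and $C^1$. Let $x(\cdot)$ be locally absolutely continuous, with $-x'(t)\in J(\nabla f(x(t)))$ almost everywhere. Then $\gamma(t)=\|\nabla f(x(t))\|_*$ is non-increasing and $f(x(t))$ is convex.*

*Proof.* The derivative of $f(x(t))$ is $-\gamma(t)^2$. Convexity of $f$ therefore gives $\int_s^t\gamma^2\le\gamma(s)\int_s^t\gamma$. Suppose $\gamma(t_1)<\gamma(t_2)$ with $t_1<t_2$. Let $s$ be the last time in $[t_1,t_2]$ at which $\gamma$ equals $\gamma(t_1)$. Then $\gamma>\gamma(s)$ on $(s,t_2]$, which contradicts the inequality with $t=t_2$. ∎

Geometries that depend on the position, such as those of mirror descent, typically lose convexity even before discretization.

**Theorem 7.** *Let $G$ be a $C^1$ field of symmetric positive definite matrices on an open convex set. The flow $G(x)x'=-\nabla f(x)$ has a convex curve for every convex $C^2$ function and every starting point if and only if $\langle G(x+tv)v,v\rangle$ is independent of $t$ for all $x,v$. For a mirror map $h\in C^3$ with $G=\nabla^2h$, this holds exactly when $h$ is quadratic.*

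*Proof.* Write $v=x'$. The derivative of $f(x(t))$ is $-\langle Gv,v\rangle$, and $(Gv)'=-\nabla^2f\,v$. So the second derivative is
$$2\langle\nabla^2f\,v,v\rangle+\langle(D_vG)v,v\rangle ,$$
where $D_v$ is the directional derivative. If the last term vanishes identically, the curve is convex. Conversely, linear objectives produce every initial velocity $v$. The last term is odd in $v$, so it must vanish. For $G=\nabla^2h$ it equals $\nabla^3h[v,v,v]$, which vanishes identically exactly when $h$ is quadratic. ∎

## 5 Conclusion and Discussion

Convexity of the optimization curve extends from gradient descent precisely to norms with a strongly convex square, at step sizes of order $\sigma/L$. For sign, spectral and greedy coordinate descent it is replaced by inequality (6), and long runs obey no further constraint.

The results have two consequences for stopping. By (9), the *average* future progress per step is at most $c^{-2}$ times the current progress, in any norm. On the other hand, the progress of a single later step, and the gradient norm there, can be polynomially larger than they are now. Linear decay removes this effect at the final iterate.

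Some questions remain. For $\ell_p$ with $2<p<\infty$, Theorem 1 rules out convexity at every step size, but we have not determined the limit shapes or the last-iterate exponent. We do not know whether the logarithmic factor in Theorem 4 can be removed, or whether a schedule that does not depend on the horizon can match Theorem 5. Practical sign and spectral optimizers also use momentum, and often omit the dual-norm factor in (1). Our results do not cover these variants.

## A Proof of Lemma 3

The objective is a smoothed maximum of functions $\ell_1,\dots,\ell_B$. Each $\ell_b$ depends on its own block of three coordinates, and its gradient has $\ell_1$ norm $\lambda_b$.

During phase $b$, two coordinates of block $b$ keep overshooting each other. As a result, $\ell_b$ falls at only about $c\lambda_b$ per unit of distance. When the phase ends, the oscillation stops and $\ell_b$ falls at its full rate $\lambda_b$. This lets $\ell_{b+1}$ take over the maximum even when its gradient is larger. Condition (A2) ensures that earlier functions never regain it.

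**The function.** Denote the coordinates by $(t_b,y_b,z_b)_{b\le B}$, and put
$$\kappa=1-\varepsilon,\qquad r_b=(1-3\varepsilon)\eta\lambda_b,\qquad a_b=\frac{\kappa r_b}4,\qquad \tau=\frac2\varepsilon\sum_j\lambda_j^2 .$$
Condition (A3) then reads $N_b\lambda_b^2\ge16\tau/(\varepsilon\eta^2)$. Let $H_b$ be the Huber function with $H_b(0)=0$ and $H_b'(u)=\max\{-r_b,\min\{u,r_b\}\}$. Define
$$\ell_b(x)=(\lambda_b-2a_b)t_b+a_b(y_b+z_b)+\frac\kappa4H_b(y_b-z_b)+A_b ,$$
where the constants $A_b$ are chosen below. The function $\ell_b$ is convex and $\kappa$-smooth in $\ell_\infty$. Its partial derivatives are non-negative and sum to $\lambda_b$. Where $|y_b-z_b|>r_b$, its derivative with respect to the smaller of $y_b,z_b$ is zero.

For a vector $\xi$, let
$$\Phi(\xi)=\frac\tau2+\max_p\Big(\langle p,\xi\rangle-\frac\tau2\|p\|_2^2\Big),$$
where $p$ ranges over probability vectors. We call the entries of the maximizer the *weights*. The maximizer equals $\nabla\Phi(\xi)$ and is the Euclidean projection of $\xi/\tau$ onto the simplex. So it is $(1/\tau)$-Lipschitz in the Euclidean norm, and it has the form $p_b=(\xi_b-\theta)_+/\tau$ with $\theta\ge\max_j\xi_j-\tau$. It follows that:

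- An entry at least $\tau$ below the maximum has weight zero. Deleting it changes neither $\Phi$ nor the other weights.
- With two entries, $p_2$ is a non-decreasing function of $\xi_2-\xi_1$.
- With one entry, $\Phi$ is the identity.

Set $f=\Phi(\ell_1,\dots,\ell_B)$. This function is convex, its partial derivatives are non-negative, and $\|\nabla f\|_1=\sum_bp_b\lambda_b$. With $d_b=\ell_b(x+v)-\ell_b(x)$,
$$f(x+v)-f(x)\le\sum_bp_bd_b+\frac1{2\tau}\sum_bd_b^2\le\langle\nabla f(x),v\rangle+\frac12\Big(\kappa+\frac\varepsilon2\Big)\|v\|_\infty^2 .$$
So $f$ is $(1-\varepsilon/2)$-smooth.

**The sequence.** Put $\lambda_0=\lambda_1$, and start from $t_b=z_b=0$ and $y_b=\eta\lambda_{b-1}$. At step $k$ of phase $b$, compute the weights from $\ell_1(x_k),\dots,\ell_b(x_k)$ only, and let $h_k=\eta\sum_{j\le b}p_j\lambda_j$. Move every coordinate by $h_k$, as follows:

- All coordinates of blocks $j<b$ move down.
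- In block $b$, the coordinate $t_b$ and the larger of $y_b,z_b$ move down. The smaller one moves up.
- All coordinates of blocks $j>b$ move up.

Take $A_1=0$. At the start of phase $b\ge2$, choose $A_b$ so that
$$\ell_b(x_{K_b})=\ell_{b-1}(x_{K_b})-\tau . \tag{10}$$
This defines the sequence and all the constants recursively.

Within phase $b$, let $\delta_k$ be the value of $|y_b-z_b|$ at $x_k$. We prove by induction on $k$ that every step of phase $b$ satisfies
$$|h_k-\eta\lambda_b|\le\varepsilon\eta\lambda_b, \tag{11}$$
$$\delta_k,\ \delta_{k+1}\in\big[(1-2\varepsilon)\eta\lambda_b,\ (1+2\varepsilon)\eta\lambda_b\big], \tag{12}$$
$$(c-\varepsilon)\eta\lambda_b^2\le\ell_b(x_k)-\ell_b(x_{k+1})\le(c+8\varepsilon)\eta\lambda_b^2 . \tag{13}$$
Assume these hold for all steps before $k$. The first two observations below also apply at the endpoint $k=K_{b+1}$.

*Old blocks have weight zero.* Let $j\le b-2$. Since time $K_{j+1}$, the function $\ell_j$ has dropped by $\lambda_jh_i$ at each step $i$. Using (10), (11) and (13), and then (A2) and $c+10\varepsilon\le1$,
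$$\begin{aligned}\ell_b(x_k)-\ell_j(x_k)&\ge-(b-j)\tau+\eta\sum_{i=K_{j+1}}^{k-1}\Big((1-\varepsilon)\lambda_jw_i-(c+8\varepsilon)w_i^2\Big)\\&\ge-(b-j)\tau+\varepsilon\eta\sum_{i=K_{j+1}}^{k-1}w_i^2 .\end{aligned}$$
The last sum covers at least $b-j-1\ge1$ complete phases. By (A3), each of them contributes at least $16\tau/\eta\ge8\tau$ to the right-hand side. Hence $\ell_b(x_k)-\ell_j(x_k)\ge\tau$, and $p_j=0$.

*Block $b$ takes over.* For $b=1$ we have $p_1=1$ throughout. For $b\ge2$, the difference $\ell_b-\ell_{b-1}$ starts the phase at $-\tau$. At each step so far, $\ell_{b-1}$ has dropped by $\lambda_{b-1}h_i\ge(1-2\varepsilon)\eta\lambda_b^2$. By (13), each step has therefore raised the difference by at least
$$(\eta/2-10\varepsilon)\eta\lambda_b^2\ge\eta^2\lambda_b^2/4 .$$
So $p_b$ starts at $0$ and is non-decreasing. It equals $1$ once $\lceil8\tau/(\eta^2\lambda_b^2)\rceil\le\varepsilon N_b$ steps of the phase have been taken. Consequently the step length starts at $\eta\lambda_{b-1}$ and moves monotonically toward $\eta\lambda_b$. With (A1), this proves (11).

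*The oscillation persists.* Let $e_i=\delta_i-h_i$. Before phase $b$, the coordinates $y_b$ and $z_b$ move together, so $e_{K_b}=0$. Each earlier step of the phase gives $\delta_{i+1}=2h_i-\delta_i$, that is,
$$e_{i+1}=-e_i-(h_{i+1}-h_i).$$
Since the step lengths are monotone, $|e_k|\le|h_k-h_{K_b}|\le\varepsilon\eta\lambda_b$. Now $\delta_k=h_k+e_k$ and $\delta_{k+1}=h_k-e_k$, which proves (12).

*The decrease of $\ell_b$.* By (12), both ends of the step lie outside the quadratic part of $H_b$. The sum $y_b+z_b$ does not change. Hence
$$\ell_b(x_k)-\ell_b(x_{k+1})=(\lambda_b-2a_b)h_k+a_b(\delta_k-\delta_{k+1})=\lambda_bh_k-2a_b\delta_{k+1}.$$
By (12), the term $2a_b\delta_{k+1}$ lies between $(1-6\varepsilon)\eta^2\lambda_b^2/2$ and $\eta^2\lambda_b^2/2$. Together with (11), this proves (13) and completes the induction.

**The sequence is a run.** Let $k$ be in phase $b$, and let $j>b$. The function $\ell_j$ increases strictly until time $K_j$. So (10) and (13) give
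$$\ell_j(x_k)<\ell_j(x_{K_j})\le\ell_b(x_k)-\tau .$$
Thus all future blocks have weight zero in a neighborhood of $x_k$, and $h_k=\eta\|\nabla f(x_k)\|_1$. By (12), $\delta_k>r_b$. Therefore every coordinate that moves up has a partial derivative that vanishes *in a neighborhood of* $x_k$. All other coordinates move down and have non-negative partial derivatives. So the sequence satisfies (1) for the $\ell_\infty$ norm.

Once $p_b=1$, the function $f$ agrees with $\ell_b$ at all remaining points of the phase, including $x_{K_{b+1}}$. Thus items 1 and 2 hold, with $\varepsilon$ in place of $2\varepsilon$ and $8\varepsilon$ in place of $9\varepsilon$. Item 3 holds without the factors $2$ and $\frac12$.

**Removing ties.** Write $x_{k+1}=x_k-h_ks_k$ with $s_k\in\{\pm1\}^{3B}$, and put $s_n=\mathbf 1$. Each phase uses two sign vectors, and the coordinate $t_1$ always moves down. In particular, its values $\theta_0,\dots,\theta_n$ along the run are distinct. Define
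$$\Psi(x)=\log\sum_{k=0}^n\exp\Big(\langle s_k,x-x_k\rangle+M(2\theta_kt_1-\theta_k^2)\Big).$$
This function is convex, with bounded first and second derivatives. As $M\to\infty$, the $k$-th term dominates the sum at $x_k$. Fix $M$ so large that, for every $k$, the vector $\nabla\Psi(x_k)$ has the strict signs of $s_k$ in all coordinates other than $t_1$.

Now let $f_\zeta=f+\zeta t_1+\zeta^2\Psi$. Each $x_k$ has a neighborhood, independent of $\zeta$, on which $\operatorname{sign}\nabla f_\zeta=s_k$ for all small $\zeta>0$. There are three cases:

- The $t_1$-derivative is at least $\zeta-\zeta^2\sup|\partial_{t_1}\Psi|>0$.
- In any other coordinate with sign $+1$, the derivative of $f$ is non-negative and that of $\Psi$ is positive.
- In a coordinate with sign $-1$, the derivative of $f$ vanishes near $x_k$ and that of $\Psi$ is negative.

By induction on $k$, for small $\zeta$ the run of sign descent on $f_\zeta$ from $x_0$ is tie-free and uses the same sign vectors. It converges to $x_0,\dots,x_n$ as $\zeta\to0$. The smoothness bound and items 1–3 all had slack, so $f_\zeta$ satisfies the lemma for small $\zeta$. ∎

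## B Proof of Theorem 1(b)

Assume that every run has non-increasing gradient norms, or that every run has a convex curve. We first show that either assumption implies
$$\|g+tu\|_*^2\le1+\big(2/\eta+o(1)\big)t^2\qquad(t\downarrow0) \tag{14}$$
whenever $\|g\|_*=\|u\|_*=1$, $v\in J(g)$ and $\langle u,v\rangle=0$.

**Non-increasing gradient norms.** For small $\theta>0$, put $N=\|\theta g-u\|_*$, $z=(\theta g-u)/N$ and $t=\eta\theta/N^2$. The function $\langle g,x\rangle+\frac12\langle z,x\rangle^2$ is convex and $1$-smooth. The step from $0$ to $-\eta v$ changes its gradient from $g$ to $(1-\theta t)g+tu$. The latter must have norm at most $1$, so
$$\|g+tu\|_*\le1+\theta t=1+N^2t^2/\eta .$$
As $\theta\downarrow0$, we have $N\to1$, and $t$ takes all small positive values. This proves (14).

**Convex curves.** For $M>1$ and $\delta=M^{-2}$, define
$$f_M(x)=\langle g,x\rangle+\frac{M}{1+\delta^2}\,\varrho(x),\qquad \varrho(x)=\sqrt{M^2+\langle u,x\rangle^2+\delta^2\langle g,x\rangle^2}.$$
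This function is convex. Its second derivative in any unit direction is at most $M/\varrho(x)\le1$. Its gradient is bounded, and $\|\nabla f_M\|_*\ge\langle\nabla f_M,v\rangle\ge1-1/M$.

Along any infinite run, Lemma 1 gives $f_M(x_k)\to-\infty$. Hence $\langle g,x_k\rangle\to-\infty$, and the curvature along the steps tends to zero. It follows that $\liminf_k\Delta_k\ge\eta(1-1/M)^2$. Since the curve is convex, $\Delta_0\ge\eta(1-1/M)^2$.

Let $\psi(t)=\frac12\|g+tu\|_*^2$, which has minimum $\psi(0)=\frac12$. Fix a point $t$ at which $\psi$ is differentiable, and an $x_0$ with $\langle u,x_0\rangle=t$. As $M\to\infty$, the gradient $\nabla f_M(x)$ converges locally uniformly to $g+\langle u,x\rangle u$. Along a subsequence, the first direction converges to some $v_0\in J(g+tu)$, and $\langle u,v_0\rangle=\psi'(t)$. The bound on $\Delta_0$ becomes
$$2\eta\psi(t)-\tfrac12\eta^2\psi'(t)^2\ge\eta .$$
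So $(\psi')^2\le(4/\eta)(\psi-\frac12)$ almost everywhere. Therefore $\sqrt{\psi-1/2}$ is $\eta^{-1/2}$-Lipschitz, and $\psi(t)\le\frac12+t^2/\eta$. This again proves (14).

**From (14) to $\sigma$.** Let $\|g\|_*=\|z\|_*=1$ and $v\in J(g)$. Write $z=\theta g+u$ with $\theta=\langle z,v\rangle$. Then $|\theta|\le1$, $\|u\|_*\le2$ and $\langle u,v\rangle=0$. By (14) and homogeneity,
$$\|g\pm tz\|_*^2\le(1\pm t\theta)^2+\big(8/\eta+o(1)\big)t^2 .$$
So along every line traversed at unit speed, the upper symmetric second derivative of $\frac12\|\cdot\|_*^2$ is at most $1+8/\eta$. This holds at all non-zero points by homogeneity, and it is immediate at the origin.

A continuous function whose upper symmetric second derivative is everywhere non-positive is concave. Hence, for every $g$, the function
$$t\mapsto\tfrac12\|g+tz\|_*^2-\tfrac12(1+8/\eta)t^2$$
is concave. Since $\frac12\|\cdot\|_*^2$ is also convex, with subdifferential $J$, inequality (5) holds with $1+8/\eta$ in place of $1/\sigma$. As $1+8/\eta\le10/\eta$, we conclude that $\eta\le10\sigma$. ∎
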